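\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cone}{\mathcal{C}}
\newcommand{\ccone}{\overline{\mathcal{C}}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\DD}{\mathcal{D}}

\begin{document}

\title{\textbf{Absence of caustics at every step of replica symmetry breaking in the zero field Sherrington-Kirkpatrick model}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Barra, Di Biasio and Guerra described each step of Parisi's replica symmetry breaking (RSB) as the free motion of a mechanical system, whose dimension grows with the number of steps. They asked whether a single trajectory passes through each point of space-time. In the replica symmetric case this is the Lata{\l}a-Guerra lemma. For one step of breaking they could answer only near the origin.

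We give a positive answer for the Sherrington-Kirkpatrick model without deterministic external field, for every number of steps, every fixed choice of the Parisi exponents and every temperature. Trajectories never cross inside the physical domain, so the free Hamilton-Jacobi equation has a real analytic solution there for all times. On the boundary of the domain, where the original model lies, we prove that the finite step Parisi functional has exactly one local minimum in the overlaps. Its self-consistency equations have at most one solution with positive and distinct overlaps. Finally, the free solution equals the thermodynamic limit of the interpolating model exactly when a de Almeida-Thouless condition holds at each level.
\end{abstract}

\section{Introduction}

Parisi reached his solution of the Sherrington-Kirkpatrick (SK) model \cite{sk} through a sequence of finite dimensional problems \cite{parisi}. At each step one chooses exponents $m_1<\dots<m_k$ and solves $k$ self-consistency equations for the overlaps $q_1\le\dots\le q_k$. The limit of this sequence is now well understood. The free energy converges \cite{gt} and is given by the Parisi formula \cite{g3,t4}, whose minimizer is unique \cite{ac2}. Lopatto has recently shown that the support of the minimizer is an interval \cite{lop1,lop2}, and H.-B. Chen has treated zero temperature in zero field \cite{hbc}. Much less is known about the individual steps, although they are what one computes in practice.

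A mechanical reading of these steps was proposed by Barra, Di Biasio and Guerra \cite{bdg}, who extended Guerra's treatment of the replica symmetric case \cite{sumrules}. The interpolating free energy solves a Hamilton-Jacobi equation. When the potential is dropped the trajectories are straight lines, and the self-consistency equations say that a line passes through a prescribed point. Uniqueness of the RSB solution then means that the lines form no caustics. The problem is posed in Section 7 of \cite{bdg}, where for one step of breaking the relevant determinant is controlled near the origin.

For $k=1$ the answer is the lemma of Lata{\l}a and Guerra \cite{sumrules}, \cite[Proposition A.14.1]{tbook}, recently revisited in the language of caustics in \cite{abllp}. To our knowledge, no global result was available for any $k\ge2$. The convexity theorem of Auffinger and Chen \cite{ac2} does not provide one. It concerns mixtures of measures, which do not preserve the exponents, and as a function of the overlaps the functional is not convex. The infinite dimensional Hamilton-Jacobi theory \cite{m1,mp} identifies the true free energy, and uniqueness of its optimizers is known \cite{ci}. However, a finite step solution is in general not one of those optimizers.

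In this paper we solve the problem for all $k$ in the setting where it was posed: the exponents are fixed, and there is no deterministic external field. A centered Gaussian field is allowed, since its variance is one of the space variables. We then classify the solutions at the physical point, and we determine when the potential may be dropped without error.

The proof has three parts. First we bound the Hessian of the initial datum by changing the clock of the optimal martingale. The bound has the form of the energy of a chain of springs, one for each RSB level. Next we show that a ratio of moments, the marginal exponent, is nondecreasing, with a lower bound on its growth. Finally we use the marginal exponent to share each weight $m_{a+1}-m_a$ between the two adjacent springs. This reduces positivity of a $k\times k$ matrix to an inequality on a single interval. The second part owes much to \cite{lop1,hbc}: it uses their shape inequalities for the Parisi equation and a variant of Lopatto's covariance identity.

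Section 2 recalls the model, and Section 3 describes the mechanical analogy and states the results. Section 4 collects facts on the one body problem. Section 5 studies the marginal exponent and Section 6 the Jacobian of the motion. The theorems are proved in Section 7, and Section 8 discusses what remains open. Some calculations are deferred to the Appendix.

\section{The Sherrington-Kirkpatrick model and its interpolating function}

Let $\sigma\in\{-1,1\}^N$, and let $J_{ij}$, $J_i^a$ be independent standard Gaussian variables. Fix $k\ge1$ and exponents
\begin{equation}\label{exponents}
0=m_0\le m_1<m_2<\dots<m_k<m_{k+1}=1,\qquad w_a=m_{a+1}-m_a .
\end{equation}
Thus $w_1,\dots,w_k>0$, while $w_0=m_1$ may vanish. For $t,x_1,\dots,x_k\ge0$ set
\[
Z_k=\sum_\sigma\exp\Big(\sqrt{\tfrac tN}\sum_{i<j}J_{ij}\sigma_i\sigma_j+\sum_{a=1}^k\sqrt{x_a}\sum_iJ_i^a\sigma_i\Big),
\qquad Z_{a-1}=\big(E_aZ_a^{m_a}\big)^{1/m_a},
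\]
where $E_a$ averages the $J_i^a$. If $m_1=0$ we read $Z_0=\exp E_1\log Z_1$. The interpolating function of \cite{g3,bdg} is
\[
\tilde\alpha_N(t,x)=\frac1N\,\E\log Z_0 .
\]
At the \emph{physical point} $t=\beta^2$, $x=0$, it is the quenched pressure of the SK model at inverse temperature $\beta$.

In \cite{bdg} there is one further level, with exponent $1$, which takes no part in the motion. Their $K$ is therefore our $k+1$. For $m_1=0$, the case $k=1$ is replica symmetric and the case $k=2$ is $1$-RSB.

\section{The mechanical analogy and its free motion}

We use the coordinates $\xi_a=x_1+\dots+x_a$, in which the mass matrix of \cite{bdg} is diagonal. The region where all $x_a>0$ becomes the cone
\[
\cone=\{\xi\in\R^k:\ 0<\xi_1<\dots<\xi_k\},
\]
with closure $\ccone$. We always set $\xi_0=0$, and likewise for other points of $\ccone$. The action $S_N(t,\xi)=2\tilde\alpha_N-\xi_k-t/2$ satisfies
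\begin{equation}\label{hj}
\partial_tS+\sum_{a=1}^k\frac1{2w_a}\big(\partial_{\xi_a}S\big)^2+V=0,
\end{equation}
where the potential $V=V_N\ge0$ measures the fluctuations of the overlap within the levels \cite{bdg}. The \emph{free} equation is (\ref{hj}) with $V=0$.

The initial datum $S_0=S_N(0,\cdot)$ does not depend on $N$. For $r\in\ccone$ let $m(\rho)=m_a$ on $[r_{a-1},r_a)$ and $m(\rho)=1$ for $\rho\ge r_k$. Let $\Phi$ solve the Parisi equation
\begin{equation}\label{pde}
\Phi_\rho+\tfrac12\big(\Phi_{yy}+m(\rho)\Phi_y^2\big)=0,\qquad
\Phi(\rho,y)=\log\cosh y-\tfrac\rho2\quad\text{for }\rho\ge r_k .
\end{equation}
By the Cole-Hopf transformation, $S_0(r)=2\log2+2\Phi(0,0)$. Given a Brownian motion $W$, define
\begin{gather*}
dX_\rho=m(\rho)\Phi_y(\rho,X_\rho)\,d\rho+dW_\rho,\qquad X_0=0,\\
\Gamma(\rho)=\E\,\Phi_y(\rho,X_\rho)^2,\qquad g(\rho)=\E\,\Phi_{yy}(\rho,X_\rho)^2,\qquad \bar q_a(r)=\Gamma(r_a).
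\end{gather*}
The functions $\Gamma$ and $g$ depend on $r$. As recalled in Section 4,
\begin{equation}\label{grad}
\partial_{r_a}S_0=-w_a\bar q_a,\qquad \Gamma(0)=0,\qquad \Gamma'=g>0 .
\end{equation}
The free trajectory starting from $r$ has velocity $-\bar q(r)$. It reaches $\xi$ at time $t$ if and only if
\begin{equation}\label{motion}
r-t\,\bar q(r)=\xi .
\end{equation}
These are the stationarity equations of the trial action
\[
\A_{t,\xi}(r)=S_0(r)+\frac1{2t}\sum_{a=1}^kw_a(r_a-\xi_a)^2 .
\]
We put $\bar S(t,\xi)=\min_{\ccone}\A_{t,\xi}$. The minimum exists because $S_0$ is Lipschitz.

At the physical point, with $r=\beta^2q$, the quantity $\frac12\A+\frac14\beta^2$ is the Parisi functional with overlaps $q_1,\dots,q_k$, and (\ref{motion}) is the system of self-consistency equations. For instance, if $k=2$, $m_1=0$ and $m_2=m$, it reads
\begin{equation}\label{1rsb}
q_1=E_1\Big(\frac{E_2\cosh^mY\tanh Y}{E_2\cosh^mY}\Big)^2,\qquad
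q_2=E_1\frac{E_2\cosh^mY\tanh^2Y}{E_2\cosh^mY},
\end{equation}
with $Y=\beta(\sqrt{q_1}\,J^1+\sqrt{q_2-q_1}\,J^2)$.

The three theorems below hold for every $k\ge1$ and all fixed exponents (\ref{exponents}), in the model of Section 2, which has no deterministic field.

\begin{theorem}[No caustics]\label{th1}
For every $t>0$ and $\xi\in\cone$, equation (\ref{motion}) has exactly one solution $r(t,\xi)$ in $\ccone$. This solution lies in $\cone$ and is the only minimizer of $\A_{t,\xi}$. The Jacobian matrix of $r\mapsto r-t\bar q(r)$ has positive eigenvalues there. The functions $r(t,\xi)$ and $\bar S(t,\xi)$ are real analytic on $(0,\infty)\times\cone$, and $\bar S$ solves the free Hamilton-Jacobi equation with initial datum $S_0$.
\end{theorem}

On the boundary of the cone several trajectories may arrive at the same point, because solutions with fewer steps also solve (\ref{motion}). We call a solution $r\in\ccone$ \emph{admissible} if
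\[
t\,g(r_a)\le1\qquad\text{for every }a\in\{1,\dots,k\}\text{ such that }r_a=r_{a-1}.
\]
In particular, every solution that lies in $\cone$ is admissible.

\begin{theorem}[Uniqueness up to the boundary]\label{th2}
Let $t>0$ and $\xi\in\ccone$.
\begin{enumerate}
\item[(i)] Equation (\ref{motion}) has exactly one admissible solution. It is the only local minimum of $\A_{t,\xi}$ on $\ccone$.
\item[(ii)] A solution of (\ref{motion}) is determined by the set $\{a:r_a=r_{a-1}\}$. Hence there are at most $2^k$ solutions.
\end{enumerate}
In particular, for every $\beta>0$ the self-consistency equations have at most one solution with $0<q_1<\dots<q_k$. If it exists, it minimizes the Parisi functional for the given exponents.
\end{theorem}

\begin{theorem}[Exactness of the free solution]\label{th3}
Let $t>0$ and $\xi\in\ccone$, and let $r$ be the admissible solution. Then $\lim_NS_N(t,\xi)\le\bar S(t,\xi)$, with equality if and only if
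\begin{equation}\label{at}
t\,g(r_a)\le1\qquad\text{for every }a\in\{0,\dots,k\}\text{ with }w_a>0 .
\end{equation}
\end{theorem}

The inequality in Theorem \ref{th3} is Guerra's bound. For $k=1$ and $m_1=0$, (\ref{at}) is the de Almeida-Thouless condition \cite{at} in a centered Gaussian field, and the criterion is a theorem of W.-K. Chen \cite{wkc}. Theorems \ref{th1} and \ref{th2} do not assume (\ref{at}), and their difficulty lies in the region where it fails.

\section{The one body problem}

In this section and the next, $m:[0,\infty)\to[0,1]$ is any nondecreasing step function that is eventually equal to $1$. We write $S_0[m]$ for the corresponding datum, and $B=\Phi_y$, $C=\Phi_{yy}$. Inside $\E$, functions are evaluated at $(\rho,X_\rho)$. A prime denotes $d/d\rho$.

We use the following standard facts, valid on bounded time intervals; see \cite{ac1} and \cite[Lemmas 2.1 and 3.1]{lop2}. The function $\Phi$ is even and smooth in $y$. We have $|B|<1$ and $0<C\le1$, and $C\to0$ as $|y|\to\infty$. Every ratio $\partial_y^jC/C$ is bounded. Expectations of polynomials in $B,C,C_y,\dots$ are jointly continuous in $\rho$ and $m\in L^1$.

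Along $X$, It\^o's formula gives
\[
dB=C\,dW,\quad dC=-mC^2d\rho+C_y\,dW,\quad dC_y=-3mCC_y\,d\rho+C_{yy}\,dW .
\]
With $\chi=\E C$, $g=\E C^2$ and $c=\E C^3$, it follows that
\begin{gather}
\Gamma'=g,\qquad \chi'=-mg,\qquad g'=\E C_y^2-2mc,\label{ito1}\\
c'=3\E(CC_y^2-mC^4),\qquad (\E C_y^2)'=\E(C_{yy}^2-6mCC_y^2).\label{ito2}
\end{gather}

We need the martingale form \cite{m2} of the control formula of \cite{ac2}. Let $\mathcal I$ be the Legendre transform of $\log\cosh$.

\begin{lemma}\label{lmart}
Suppose $m=1$ on $[L,\infty)$. Let $W$ be a Brownian motion and $\alpha$ a continuous martingale in the same filtration, with $|\alpha|\le1$. Then
\begin{equation}\label{mart}
\Phi(0,0)\ge\E\big(\alpha_LW_L-\mathcal I(\alpha_L)\big)+\frac12\int_0^Lm(\rho)\,\E\alpha_\rho^2\,d\rho-\frac L2 .
\end{equation}
Equality holds for $\alpha_\rho=B(\rho,X_\rho)$.
\end{lemma}

\begin{proof}
Let $Y_\rho=W_\rho+\int_0^\rho m\alpha$. The drift of $\Phi(\rho,Y_\rho)$ is $m(\alpha B-B^2/2)\le m\alpha^2/2$. Moreover $\log\cosh Y_L\ge\alpha_LY_L-\mathcal I(\alpha_L)$, and $\E\alpha_LY_L=\E\alpha_LW_L+\int_0^Lm\,\E\alpha^2$. Together these give (\ref{mart}). For $\alpha=B(\cdot,X)$ we have $Y=X$, and both inequalities are equalities.
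\end{proof}

Take two step functions $m,\tilde m$, and insert the optimal martingale of each into the bound for the other. This gives
\begin{equation}\label{sandwich}
\int(\tilde m-m)\,\Gamma\,d\rho\ \le\ S_0[\tilde m]-S_0[m]\ \le\ \int(\tilde m-m)\,\tilde\Gamma\,d\rho .
\end{equation}
In particular $S_0$ is $C^1$ on $\ccone$, with the gradient stated in (\ref{grad}). It is real analytic on $\cone$, as shown in the Appendix.

For $\rho>0$ write the density of $X_\rho$ as $p=e^{m\Phi-U}$, which defines an even function $U$. Following \cite{lop1}, put
\[
z=-\frac{C_y}{2C},\qquad Q=z_y-mC,\qquad \zeta=z-mB,\qquad \nu=U_y+\zeta .
\]

\begin{lemma}[Shape inequalities \cite{lop1,hbc}]\label{lshape}
Let $\rho>0$ be a continuity point of $m$. For $y>0$,
\begin{gather}
z>0,\qquad Q\ge0,\qquad -2zQ\le Q_y\le zQ,\label{back}\\
U_{yy}\ge0,\qquad U_y^2-U_{yy}\ \text{ is nondecreasing in }y.\label{forw}
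\end{gather}
\end{lemma}

These inequalities come from \cite[Propositions 3.1 and 4.1]{lop1} and \cite[Propositions 3.7 and 3.10]{hbc}. The Appendix contains a proof in our setting. Since $\zeta_y=Q$, the functions $\zeta$, $U_y$ and $\nu$ are nonnegative and nondecreasing on $y\ge0$. Since $(Q/C)_y=(Q_y+2zQ)/C$, the ratio $z_y/C=Q/C+m$ is nondecreasing there.

\section{The marginal exponent}

Define
\[
m^*(\rho)=\frac{\E C_y^2}{2\,\E C^3},\qquad \mu=m^*-m,\qquad\text{so that}\qquad g'=2c\mu .
\]
The function $m^*$ is continuous, also at the jumps of $m$. It is the value that $m$ must take for $g$ to be stationary, and it is familiar from the study of full RSB \cite{ac1,lop1}. Here we consider it for an arbitrary step function.

\begin{proposition}\label{pmarg}
\begin{enumerate}
\item[(a)] $\chi c\le\frac32g^2$ for all $\rho\ge0$.
\item[(b)] $m^*\le\frac23$ on the closed half line where $m=1$.
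\item[(c)] $m^*$ is nondecreasing.
\item[(d)] On every interval where $m$ is constant and $\mu\ge0$, the product $\mu\sqrt\chi$ is nondecreasing.
\end{enumerate}
\end{proposition}

Part (c) implies that, on an interval where $m$ is constant, $g$ is first nonincreasing and then nondecreasing. This consequence is due to Lopatto \cite[Corollary 5.6]{lop1}. Section 6 needs the quantitative statements.

\begin{proof}
By continuity it is enough to work at a continuity point $\rho>0$ of $m$. We regard even functions as functions of $y\ge0$, and use the weighted averages
\[
[f]_1=\frac{\E(Cf)}{\chi},\qquad [f]=\frac{\E(C^2f)}{g}.
\]
Note that $[C]=c/g$ and $m^*=2[z^2]/[C]$. Let $C_0=C(\rho,0)$ and $T=C_0-C$. Define $\theta\in[0,\pi/2)$ by $C=C_0\cos^2\theta$; it is strictly increasing in $y$.

\medskip\noindent\emph{Step 1: the law of $\theta$.}
We have $T_y=2zC$, so $d(z^2)/dT=z_y/C$ is nondecreasing. Thus $z^2$ is a convex function of $T$ vanishing at $0$, and
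\begin{equation}\label{zT}
z^2/T\ \text{ is nondecreasing.}
\end{equation}
Also $(\log(p\sqrt C))_y=-\nu\le0$. The change of variables
\[
Cp\,dy=p\sqrt C\;\frac{\sqrt T}{z}\,d\theta
\]
shows that under $[\,\cdot\,]_1$ the angle $\theta$ has a nonincreasing density $\omega$. Under $[\,\cdot\,]$ its density is proportional to $\omega(\theta)\cos^2\theta$.

The function $\cos^4\theta-\frac32\cos^2\theta+\frac38$ has zero integral over $[0,\pi/2]$. It changes sign once, from negative to positive. Its average against $\omega$ is therefore nonpositive, and
\[
[\cos^4\theta]_1\le\tfrac32[\cos^2\theta]_1-\tfrac38\le\tfrac32[\cos^2\theta]_1^2 .
\]
This is (a). In the same way $[\sin^2\theta]\le\int_0^{\pi/2}\sin^2\cos^2\big/\int_0^{\pi/2}\cos^2=\frac14$, that is,
\begin{equation}\label{eta}
1\le\eta\le\tfrac43,\qquad\text{where }\eta=C_0/[C].
\end{equation}
Where $m=1$ we have $C_0=1$ and $z^2=1-C$, so $m^*=2(\eta-1)$. This proves (b).

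\medskip\noindent\emph{Step 2: the streaming of $m^*$.}
Set
\begin{align*}
\varphi&=2z^2-m^*C, & G&=\nu^2-\nu_y+z^2+z_y,\\
\psi&=z\nu+z^2-z_y+m^*C, & H&=z^2+mC-2Q .
\end{align*}
We verify in the Appendix that
\begin{equation}\label{stream}
[\varphi]=[\psi]=0,\qquad [C]\,(m^*)'=\tfrac12[\varphi G]+[\psi H].
\end{equation}
This is the analogue for $m^*$ of the identity \cite[(1.15)]{lop1} for $(\log g)'$.

By (\ref{back}), $H_y=2(zQ-Q_y)\ge0$. Using $\nu_y=U_{yy}+Q$ we also find
\[
C\,(\psi/C)_y=\psi_y+2z\psi=(z_y+2z^2)\nu+zU_{yy}+(zQ-Q_y)+2mzC+2z^3\ge0 .
\]
Since $[\psi]=0$, there is $y_0$ such that $\psi\le0$ before $y_0$ and $\psi\ge0$ after it. Hence $[\psi H]=[\psi\,(H-H(y_0))]\ge0$.

Next let $Y=z^2-mT$. It vanishes at $0$ and $Y_y=2zQ$, so $Y\ge0$. We have
\[
G=(U_y^2-U_{yy})+2U_y\zeta+\zeta^2+mC_0+Y,
\]
so $G-Y$ is nondecreasing by Lemma \ref{lshape}. The function $\varphi$ is nondecreasing and centered. Chebyshev's association inequality gives $[\varphi(G-Y)]\ge0$, and therefore
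\begin{equation}\label{low1}
[C]\,(m^*)'\ge\tfrac12[\varphi Y].
\end{equation}

\medskip\noindent\emph{Step 3: a lower bound for the covariance.}
Under $[\,\cdot\,]$ the variable $v=\sin\theta$ has density proportional to $\omega(\theta)\cos\theta$, which is nonincreasing. Its law is thus a mixture of uniform laws on intervals $[0,b]$. By Jensen's inequality, $[v^4]\ge\frac95[v^2]^2$.

If $f_1,f_2$ are nonnegative and nondecreasing, the association inequality under the weights $v^4$ and $v^2$ gives
\[
[v^4f_1f_2]\ge\frac{[v^4f_1][v^4f_2]}{[v^4]}\ge\frac{[v^4]}{[v^2]^2}\,[v^2f_1][v^2f_2]\ge\tfrac95[v^2f_1][v^2f_2].
\]
By (\ref{zT}) we may take $v^2f_1=2z^2+m^*T=\varphi+m^*C_0$ and $v^2f_2=Y$. We obtain
\[
[\varphi Y]\ge\tfrac45\,m^*C_0\,[Y]\ge0 .
\]
With (\ref{low1}) this proves (c).

Since $[Y]=\frac12m^*[C]-m(C_0-[C])$, we have more precisely
\[
(m^*)'\ge\tfrac15[C]\,m^*\,\eta\,(m^*+2m-2m\eta).
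\]
The factor $\eta(m^*+2m-2m\eta)$ is concave in $\eta$, so by (\ref{eta}) it is at least the smaller of its values at $1$ and $\frac43$. For $\mu\ge0$ this gives
\[
\mu'\ge[C]\min\Big\{\tfrac15(m+\mu)^2,\ \tfrac4{15}(m+\mu)\big(\mu+\tfrac m3\big)\Big\}\ge\tfrac12[C]\,m\mu .
\]
Here we used $(m+\mu)^2\ge4m\mu$ and $(m+\mu)(\mu+m/3)\ge2m\mu$. Finally $[C]=c/g\ge g/\chi$ by Cauchy-Schwarz. Hence $\mu'\ge-\frac12\mu\chi'/\chi$, which is (d).
\end{proof}

\section{The Jacobian of the free motion}

Let $\mathsf w=\mathrm{diag}(w_1,\dots,w_k)$. The Hessian of $\A_{t,\xi}$ is $\nabla^2S_0+\mathsf w/t$, and the Jacobian matrix of $r\mapsto r-t\bar q(r)$ is $t\mathsf w^{-1}$ times this Hessian. The aim of this section is the following statement.

\begin{proposition}\label{pjac}
Let $t>0$ and $r\in\cone$, and suppose that $r-t\bar q(r)\in\ccone$. Then $\nabla^2S_0(r)+\mathsf w/t$ is positive definite.
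\end{proposition}

Fix such $t$ and $r$. Write
\[
I_a=[r_{a-1},r_a],\qquad \ell_a=\int_{I_a}\frac{d\rho}{\chi},\qquad u=\frac1g,\qquad u_a=u(r_a).
\]
By (\ref{grad}), the hypothesis says that
\begin{equation}\label{mean}
\int_{I_a}(1-tg)\,d\rho\ge0,\qquad a=1,\dots,k .
\end{equation}

\subsection*{Changing the clock}

\begin{lemma}\label{lclock}
For all $v,\kappa\in\R^k$, with $\kappa_0=0$,
\[
-v\cdot\nabla^2S_0(r)\,v\ \le\ \sum_{a=1}^k\frac{(\kappa_a-\kappa_{a-1})^2}{2\ell_a}+\sum_{a=1}^k\frac{w_a}{u_a}(v_a-\kappa_a)^2 .
\]
\end{lemma}

\begin{proof}
Let $\kappa(\rho)$ be the continuous function with $\kappa(0)=0$, with derivative $(\kappa_a-\kappa_{a-1})/(\ell_a\chi)$ on $I_a$, and constant after $r_k$. Then $\kappa(r_a)=\kappa_a$ and $\int\chi\kappa'^2=\sum_a(\kappa_a-\kappa_{a-1})^2/\ell_a$.

Fix $L>r_k$ and let $\alpha_\rho=B(\rho,X_\rho)$ be the optimal martingale for $r$. For small $|\varepsilon|$ the map $\tau(\rho)=\rho+\varepsilon\kappa(\rho)$ is increasing. The formulas
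\[
W^\varepsilon_{\tau(\rho)}=\int_0^\rho\sqrt{\tau'}\,dW,\qquad \alpha^\varepsilon_{\tau(\rho)}=\alpha_\rho
\]
define a Brownian motion and a martingale in the time changed filtration. We use them in Lemma \ref{lmart} for the point $r+\varepsilon v$, with horizon $\tau(L)$. Define $\rho_a$ by $\tau(\rho_a)=r_a+\varepsilon v_a$. Since $d\alpha=C\,dW$, we get
\begin{multline*}
S_0(r+\varepsilon v)\ge2\log2-2\E\,\mathcal I(\alpha_L)-\tau(L)+2\int_0^L\chi\sqrt{\tau'}\,d\rho\\
+m_1\int_0^L\Gamma\tau'\,d\rho+\sum_{a=1}^kw_a\Big(\int_{r_a}^L\Gamma\tau'\,d\rho-\int_{r_a}^{\rho_a}\Gamma\tau'\,d\rho\Big),
\end{multline*}
with equality at $\varepsilon=0$.

Only two kinds of terms on the right are not affine in $\varepsilon$. The square root contributes $-\frac14\varepsilon^2\int\chi\kappa'^2$ at second order. Since $\tau(\rho_a)-\tau(r_a)=\varepsilon(v_a-\kappa_a)$ and $\tau'=1+O(\varepsilon)$,
\[
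\int_{r_a}^{\rho_a}\Gamma\tau'\,d\rho=\varepsilon\,\Gamma(r_a)(v_a-\kappa_a)+\tfrac12\varepsilon^2g(r_a)(v_a-\kappa_a)^2+o(\varepsilon^2).
\]
Add the inequalities for $\varepsilon$ and $-\varepsilon$, subtract $2S_0(r)$, divide by $\varepsilon^2$ and let $\varepsilon\to0$.
\end{proof}

The choice $\kappa=0$ would suffice if all $u_a>t$. In general we must control the positive parts $(t-u_a)_+$, knowing only the averages (\ref{mean}).

\subsection*{A single interval}

\begin{lemma}\label{lint}
Let $I$ be a compact interval of positive length, in whose interior $m$ is constant. Suppose that $\int_I(1-tg)\,d\rho\ge0$, and let $\ell=\int_Id\rho/\chi$. Denote by $u_-,\mu_-$ and $u_+,\mu_+$ the limits of $u,\mu$ at the left and right ends of $I$, taken from inside.

If $u_-<t$ then $\mu_-<0$, and if $u_+<t$ then $\mu_+>0$. Moreover
\begin{equation}\label{interval}
\frac{(t-u_-)_+}{|\mu_-|}+\frac{(t-u_+)_+}{|\mu_+|}<2\ell,
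\end{equation}
where a term with zero numerator is zero.
\end{lemma}

\begin{proof}
Use the variable $s\in[0,\ell]$ with $ds=d\rho/\chi$. By (\ref{ito1}) and Proposition \ref{pmarg}(a),
\begin{equation}\label{ode}
u_s=-\Lambda\mu\quad\text{with}\quad0<\Lambda=\frac{2\chi c}{g^2}\le3,\qquad\qquad(\log\chi)_s=-\frac mu .
\end{equation}
Since $(u-t)/t\ge(u-t)/u=1-tg$, the hypothesis implies
\begin{equation}\label{area}
\int_0^\ell(u-t)\,\chi\,ds\ge0 .
\end{equation}
As $\mu$ is nondecreasing, $u$ is first nondecreasing and then nonincreasing. So $\{u\ge t\}$ is a nonempty interval $[s_1,s_2]$. Put
\[
\lambda_-=s_1,\qquad\lambda_0=s_2-s_1,\qquad\lambda_+=\ell-s_2,
\]
and call the two terms in (\ref{interval}) $3\delta_-$ and $3\delta_+$. If $\lambda_\pm=0$ then $\delta_\pm=0$.

\medskip\noindent\emph{The left end.}
Suppose $\lambda_->0$. Then $u$ rises from $u_-<t$ to $u(s_1)=t$, which forces $\mu_-<0$. With $p_-=3|\mu_-|$ we have $u_s\le p_-$ on $[0,\ell]$, and $t-u_-=p_-\delta_-$. Since $\chi$ is nonincreasing,
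\begin{equation}\label{left}
\delta_-\le\lambda_-,\qquad\int_0^{s_1}(t-u)\chi\,ds\ge\tfrac12\chi(s_1)\,p_-\delta_-^2 .
\end{equation}
On $[s_1,s_2]$ we have $u-t\le p_-(s-s_1)$.

\medskip\noindent\emph{The right end.}
Suppose $\lambda_+>0$. Then $u(s_2)=t$, $\mu\ge0$ on $[s_2,\ell]$, and $\mu_+>0$. Let $\gamma=\log(\chi(s_2)/\chi(\ell))\ge0$. On $[s_2,\ell]$ the function $u$ is nonincreasing, so $\log\chi$ is concave by (\ref{ode}) and lies above its chord. Proposition \ref{pmarg}(d) then gives
\[
-u_s\le3\mu(s)\le3\mu_+\sqrt{\chi(\ell)/\chi(s)}\le3\mu_+\,e^{-\gamma(\ell-s)/(2\lambda_+)},\qquad s_2\le s\le\ell .
\]
Integrating, and using $1-e^{-x}\le x/(1+x/2)$ for $x\ge0$, we obtain
\begin{equation}\label{right1}
\delta_+\le\frac{\lambda_+}{1+\gamma/4}.
\end{equation}
Let $p_+=3\mu_+e^{-\gamma/2}$. On $[s_1,s_2]$ we have $-u_s\le3\mu(s_2)\le p_+$, and hence $u-t\le p_+(s_2-s)$. On $[s_2,\ell]$ the bound $-u_s\le3\mu_+$ yields
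\begin{equation}\label{right2}
\int_{s_2}^\ell(t-u)\chi\,ds\ge\tfrac32\chi(\ell)\,\mu_+\delta_+^2=\tfrac12\chi(s_1)\,p_+(\vartheta\delta_+)^2,
\qquad\vartheta^2=e^{-\gamma/2}\,\frac{\chi(s_2)}{\chi(s_1)} .
\end{equation}
The decay rate $m/u$ of $\chi$ is at most $m/t$ on $[s_1,s_2]$ and at least $m/t$ on $[s_2,\ell]$. Therefore
\begin{equation}\label{theta}
-\log\vartheta^2\le\frac\gamma2+\gamma\,\frac{\lambda_0}{\lambda_+}.
\end{equation}

\medskip\noindent\emph{Comparison of areas.}
If both $\lambda_\pm>0$, the graph of $u-t$ over $[s_1,s_2]$ lies under a triangle of area $\frac12\lambda_0^2/(p_-^{-1}+p_+^{-1})$, and $\chi\le\chi(s_1)$ there. By (\ref{area}), (\ref{left}) and (\ref{right2}),
\[
\big(p_-\delta_-^2+p_+(\vartheta\delta_+)^2\big)\big(p_-^{-1}+p_+^{-1}\big)\le\lambda_0^2 .
\]
Cauchy-Schwarz gives
\begin{equation}\label{cs}
\delta_-+\vartheta\delta_+\le\lambda_0 .
\end{equation}
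If only one of $\lambda_\pm$ is positive, the same argument with a right triangle gives (\ref{cs}) with the other term absent. In all cases $\delta_-\le\min(\lambda_-,\lambda_0)$.

If $\lambda_+=0$, then $3\delta_-\le\frac32\ell$ and we are done. Let $\lambda_+>0$, and suppose that (\ref{interval}) fails:
\[
3(\delta_-+\delta_+)\ge2(\lambda_-+\lambda_0+\lambda_+).
\]
Since $3\delta_-\le2\lambda_-+\lambda_0$, we get $3\delta_+\ge2\lambda_++\lambda_0$. By (\ref{right1}),
\[
0\le\frac{\lambda_0}{\lambda_+}\le\frac{1-\gamma/2}{1+\gamma/4},\qquad\text{and so}\qquad\frac{\lambda_0}{\lambda_+}\le1-\frac\gamma2 .
\]
Now (\ref{theta}) gives $-\log\vartheta^2\le\frac32\gamma-\frac12\gamma^2\le\frac98<\log4$. Thus $\vartheta>\frac12$, and (\ref{cs}) implies $\delta_-+\delta_+<2\lambda_0$. Adding $2(\delta_-+\delta_+)\le2(\lambda_-+\lambda_+)$ contradicts the supposition.
\end{proof}

\subsection*{Joining the intervals}

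\begin{proof}[Proof of Proposition \ref{pjac}]
For $n\in\R^k\setminus\{0\}$ let $P_a=n_a+\dots+n_k$ and $P_{k+1}=0$. Consider a level $a\ge1$ with $u_a<t$. Lemma \ref{lint} on $I_a$ gives $m^*(r_a)>m_a$. We also have $m^*(r_a)<m_{a+1}$: this follows from Lemma \ref{lint} on $I_{a+1}$ if $a<k$, and from Proposition \ref{pmarg}(b) if $a=k$. So $m^*(r_a)$ splits $w_a$ into two positive parts, and by Cauchy-Schwarz
\[
\frac{n_a^2}{w_a}=\frac{(P_a-P_{a+1})^2}{w_a}\le\frac{P_a^2}{m^*(r_a)-m_a}+\frac{P_{a+1}^2}{m_{a+1}-m^*(r_a)} .
\]
Multiply by $t-u_a$ and sum over such levels. The resulting coefficient of $P_a^2$ is at most the left side of (\ref{interval}) for $I_a$. The other levels have $t-u_a\le0$, so
\[
\sum_{a=1}^k(t-u_a)\frac{n_a^2}{w_a}<2\sum_{a=1}^k\ell_aP_a^2 .
\]
Define the symmetric matrix $\mathsf R$ by
\[
n\cdot\mathsf Rn=2\sum_a\ell_aP_a^2+\sum_a\frac{u_a}{w_a}n_a^2 .
\]
We have shown that $\mathsf R>t\mathsf w^{-1}$, and therefore $\mathsf R^{-1}<\mathsf w/t$.

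Given $v\ne0$, let $n=\mathsf R^{-1}v$ and $\kappa_a=2\sum_{b\le a}\ell_bP_b$. Then $v_a-\kappa_a=u_an_a/w_a$, and Lemma \ref{lclock} gives
\[
-v\cdot\nabla^2S_0\,v\le n\cdot\mathsf Rn=v\cdot\mathsf R^{-1}v<\frac1t\,v\cdot\mathsf wv .\qedhere
\]
\end{proof}

\section{Properties of the RSB free energies}

We first relate minima to trajectories.

\begin{lemma}\label{lmin}
Let $t>0$ and $\xi\in\ccone$. Every local minimum $r$ of $\A_{t,\xi}$ on $\ccone$ is an admissible solution of (\ref{motion}).
\end{lemma}

\begin{proof}
Put $d_a=r_a-t\bar q_a-\xi_a$, so that $\partial_{r_a}\A=w_ad_a/t$. Let $\{i,\dots,j\}\subset\{1,\dots,k\}$ be a maximal block on which $r_a$ is constant. Then $d_i\ge\dots\ge d_j$. Since $r_j$ can be increased, $d_j\ge0$. If $r_i>0$ it can be decreased, so $d_i\le0$. If $r_i=0$, then $d_i=-\xi_i\le0$. Hence $d$ vanishes on the block, and $r$ is a solution. In particular $\xi$ is constant on the block, and is zero there if $r_i=0$.

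Suppose that $tg(r_i)>1$ on a block with $r_i>0$ and $i<j$. Replace $r_i$ by $r_i-\varepsilon/w_i$ and $r_j$ by $r_j+\varepsilon/w_j$. Along this path, with all quantities evaluated at the perturbed point,
\[
t\,\frac{d\A}{d\varepsilon}=d_j-d_i=\int_{r_i}^{r_j}(1-tg)\,d\rho .
\]
By continuity this is negative for small $\varepsilon>0$, which contradicts minimality. If instead $r_i=0$ and $tg(0)>1$, replace $r_j$ by $\varepsilon$. Then $d_j=\int_0^\varepsilon(1-tg)\,d\rho<0$, again a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th1}]
Fix $\xi\in\cone$. Since $0\le\bar q_1\le\dots\le\bar q_k\le1$, every solution satisfies
\[
r_a-r_{a-1}\ge\xi_a-\xi_{a-1}>0,\qquad r_k\le\xi_k+t .
\]
For bounded $t$, the solutions therefore stay in a compact subset of $\cone$. By Proposition \ref{pjac}, at every solution the Jacobian matrix is a product of two positive definite matrices, so it has positive eigenvalues. At $t=0$ it is the identity.

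By compactness and the implicit function theorem, the number of solutions is finite and locally constant in $t\ge0$. It equals one at $t=0$, hence for all $t$. The solution is analytic in $(t,\xi)$ because $S_0$ is analytic, and it is the only minimizer by Lemma \ref{lmin}.

Differentiating $\bar S=\A_{t,\xi}(r(t,\xi))$ gives $\partial_{\xi_a}\bar S=-w_a\bar q_a$ and $\partial_t\bar S=-\frac12\sum_aw_a\bar q_a^2$. This is the free equation. Finally $\bar S=S_0(r)+\frac t2\sum_aw_a\bar q_a^2\to S_0(\xi)$ as $t\to0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th2}]
A minimizer exists, and by Lemma \ref{lmin} every local minimum is an admissible solution. For (i) it remains to show that there is at most one admissible solution.

We first observe that (\ref{motion}) has at most countably many solutions. Fix the set $\{a:r_a=r_{a-1}\}$, and delete these indices together with their exponents. This does not change the function $m(\rho)$. A nonzero solution with this set of coincidences thus becomes a solution of a system with fewer levels, lying in the open cone. By Proposition \ref{pjac} such solutions are isolated.

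Now let $r$ be admissible, and put $r^\varepsilon_a=r_a+\varepsilon a$. As $\varepsilon\to0$, the mean of $g$ over the $a$-th interval of $r^\varepsilon$ converges to a limit which is at most $1/t$. This follows from (\ref{motion}) if $r_a>r_{a-1}$, and from admissibility otherwise. Hence, for $t'<t$ and small $\varepsilon>0$, the point $r^\varepsilon-t'\bar q(r^\varepsilon)$ lies in $\cone$. Given $t_n\uparrow t$, we can therefore find $\xi^n\in\cone$ with $\xi^n\to\xi$ and $r(t_n,\xi^n)\to r$.

Suppose that $\tilde r\ne r$ is also admissible, and choose $\tilde\xi^n$ for it in the same way. Let $0<\delta<|r-\tilde r|$. The segment from $\xi^n$ to $\tilde\xi^n$ lies in $\cone$, where $r(t_n,\cdot)$ is continuous by Theorem \ref{th1}. For large $n$, its image contains a point at distance $\delta$ from $r$. Any limit of these points solves (\ref{motion}) for $(t,\xi)$. Since $\delta$ is arbitrary, there are uncountably many solutions, a contradiction. This proves (i).

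For (ii), delete the coinciding indices as above. The reduced solution lies in the open cone, so it is admissible for the reduced system, and (i) applies.
\end{proof}

For Theorem \ref{th3} we use the formula of Mourrat and Panchenko \cite{mp}. Let $\xi(v)=\xi_a$ for $v\in[m_a,m_{a+1})$, $a=0,\dots,k$. To a nondecreasing step function $\varrho:[0,1)\to[0,\infty)$ associate $m_\varrho(\rho)=|\{v:\varrho(v)\le\rho\}|$. In our normalization their result reads
\begin{equation}\label{hopflax}
\lim_{N\to\infty}S_N(t,\xi)=\inf_\varrho\mathcal F(\varrho),\qquad
\mathcal F(\varrho)=S_0[m_\varrho]+\frac1{2t}\int_0^1(\varrho(v)-\xi(v))^2\,dv .
\end{equation}
The infimum is the same if one allows all bounded nondecreasing paths, or charges only the positive part of $\varrho-\xi$. Indeed, by (\ref{sandwich}), $S_0$ is Lipschitz in $L^1$ and does not increase when $\varrho$ is replaced by $\max(\varrho,\xi)$.

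\begin{proof}[Proof of Theorem \ref{th3}]
Let $\varrho=r_a$ on $[m_a,m_{a+1})$. Then $\mathcal F(\varrho)=\bar S(t,\xi)$, which gives the inequality. Put $D(\rho)=\rho-t\Gamma(\rho)$. We have $D'=1-tg$ and $D(\varrho(v))=\xi(v)$.

Assume (\ref{at}). By Proposition \ref{pmarg}(c), the maximum of $g$ on each $I_a$ is attained at an end. If $w_0=0$, then $g$ is nondecreasing on $I_1$, so only the right end matters there. By Proposition \ref{pmarg}(b), $g$ decreases after $r_k$. Thus $tg\le1$ everywhere and $D$ is nondecreasing. For any other path $\tilde\varrho$, the lower bound in (\ref{sandwich}) gives
\[
\mathcal F(\tilde\varrho)-\mathcal F(\varrho)\ge\frac1t\int_0^1dv\int_{\varrho(v)}^{\tilde\varrho(v)}\big(D(\rho)-D(\varrho(v))\big)\,d\rho\ge0 .
\]
So $\varrho$ attains the infimum in (\ref{hopflax}).

For the converse we split a level, as in Toninelli's argument \cite{ton}. Suppose that $w_a>0$ and $tg(r_a)>1$. By admissibility $r_a<r_{a+1}$, with the convention $r_{k+1}=\infty$. Choose $0<\delta<r_{a+1}-r_a$ such that $tg>1$ on $[r_a,r_a+\delta]$. Let $\tilde\varrho=r_a+\delta$ on $[m_{a+1}-\varepsilon,m_{a+1})$, and $\tilde\varrho=\varrho$ elsewhere. By (\ref{sandwich}) and continuity,
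\[
\mathcal F(\tilde\varrho)-\mathcal F(\varrho)=\frac\varepsilon t\int_{r_a}^{r_a+\delta}\big(D(\rho)-D(r_a)\big)\,d\rho+o(\varepsilon).
\]
This is negative for small $\varepsilon>0$.
\end{proof}

\section{Outlooks and conclusions}

In zero field, the mechanical scheme of \cite{bdg} is well posed at every step. For any choice of exponents it defines a single analytic free energy inside the cone, and on the boundary it selects a single solution, the minimizer of Guerra's bound. Because there are no other local minima, a local minimization in the overlaps cannot end at a wrong one. When (\ref{at}) fails, the free solution ceases to be exact but remains analytic inside the cone. The instability shows itself only when a further level is added.

Two problems are not settled here. The first is a deterministic external field, for which (\ref{forw}) can fail. The change of clock in Lemma \ref{lclock} does not use this property, but Proposition \ref{pmarg} does. An extension would seem to require a quantitative form of the estimates of \cite{lop2}. The second is uniqueness when the exponents are optimized as well. Theorem \ref{th2} reduces that question to the study of a function of $m_1,\dots,m_k$ alone.

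\section*{Appendix: Shape inequalities and streaming of the marginal exponent}

\paragraph{Proof of (\ref{back}).}
On an interval where $m$ is constant, let
\[
\LL=-\partial_\rho-\tfrac12\partial_y^2+(2z-mB)\partial_y .
\]
This operator is parabolic in backward time and has bounded coefficients. It obeys
\[
\LL f_y=(\LL f)_y-(2Q+mC)f_y,\qquad\LL(f\tilde f)=f\LL\tilde f+\tilde f\LL f-f_y\tilde f_y .
\]
From (\ref{pde}) we get $\LL C=mC^2-4z^2C$ and $\LL\log C=mC-2z^2$. The two rules then give, in turn,
\begin{align*}
\LL z&=2mCz, & \LL Q_y&=-(6Q+2mC)Q_y+2mCzQ,\\
\LL Q&=-(2Q+mC)Q, & \LL(zQ)&=(mC-2Q)zQ-(Q+mC)Q_y .
\end{align*}
For the odd functions $R_1=zQ-Q_y$ and $R_2=2zQ+Q_y$ this yields
\[
\LL R_1+(5Q+mC)R_1=3zQ^2,\qquad\LL R_2+(8Q+4mC)R_2=12zQ(Q+mC).
\]

Where $m=1$ we have $z=\tanh y$ and $Q=R_1=R_2=0$. We proceed backward in $\rho$. When $m$ drops by $w$, the functions $z$ and $R_2$ are unchanged, $Q$ increases by $wC$, and $R_1$ increases by $3wzC$. Between jumps all these functions are bounded, and the maximum principle applies. On $\R$ it gives $Q\ge0$. On $y>0$, with zero boundary values, its strong form gives $z>0$. The sources in the last display are then nonnegative, and so $R_1,R_2\ge0$ for $y>0$.

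\paragraph{Proof of (\ref{forw}).}
Let $F=e^{-U}=pe^{-m\Phi}$, so that $U_y^2-U_{yy}=F_{yy}/F$. By the Fokker-Planck equation and (\ref{pde}), $F$ solves $F_\rho=\frac12F_{yy}$ between jumps. Before the first jump it is a multiple of the centered Gaussian density of variance $\rho$, which satisfies (\ref{forw}).

At a jump of size $w$, $U$ becomes $U+w\Phi$ and remains convex. The function $U_y^2-U_{yy}$ increases by $2wBU_y+w^2B^2-wC$, which is nondecreasing on $y\ge0$.

The heat flow preserves log-concavity, by Pr\'ekopa's theorem. After a time $s$, the new value of $F_{yy}/F$ at $y$ is the average of the old one against the weight
\[
F(y')\,e^{-y'^2/2s}\cosh(yy'/s)\,dy'\qquad\text{on }y'\ge0 .
\]
For $y_2>y_1\ge0$ the ratio $\cosh(y_2y'/s)/\cosh(y_1y'/s)$ increases with $y'$. Hence the average of a nondecreasing function is nondecreasing in $y$.

\paragraph{Proof of (\ref{stream}).}
The preceding description shows that $F$ is a Gaussian density times a Brownian bridge average of $\exp(-\sum w\Phi)$, the sum running over the earlier jumps. The $y$-derivatives of $\Phi$ are bounded. So $U-y^2/2\rho$ has bounded derivatives of every positive order, and the integrations by parts below have no boundary terms.

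The weight $C^2p$ has logarithmic derivative $-(\nu+3z)$. With $\DD f=f_y-3zf$, integration by parts over $\R$ gives
\[
[f\nu]=[\DD f],\qquad[f(\nu^2-\nu_y)]=[\DD^2f].
\]
By the definition of $m^*$ we have $[\varphi]=0$. Taking $f=z$ gives $[\psi]=-[\varphi]=0$. Taking $f=\varphi$ in the second rule and $f=zH$ in the first gives
\[
[\varphi G]=[\DD^2\varphi+\varphi(z^2+z_y)],\qquad[\psi H]=[zH_y-H\varphi].
\]
Now $\DD\varphi=4zz_y-6z^3+5m^*zC$ and $H=z^2+3mC-2z_y$. Expanding,
\begin{align*}
\tfrac12\big(\DD^2\varphi+\varphi(z^2+z_y)\big)&=2z_y^2+2zz_{yy}-14z^2z_y+10z^4+2m^*Cz_y-13m^*Cz^2,\\
zH_y-H\varphi&=-2zz_{yy}+6z^2z_y-2z^4-2m^*Cz_y\\
&\qquad+(m^*-12m)Cz^2+3mm^*C^2 .
\end{align*}
Adding the two expressions, we find
\[
\tfrac12[\varphi G]+[\psi H]=\big[\,2(2z^2-z_y)^2-12(m+m^*)Cz^2+3mm^*C^2\,\big].
\]
On the other hand, (\ref{ito2}) gives
\[
2c\,(m^*)'=\E\big(C_{yy}^2-6(m+m^*)CC_y^2+6mm^*C^4\big).
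\]
Substitute $C_y=-2zC$ and $C_{yy}=2(2z^2-z_y)C$, and divide by $2g$. The result is the same average, which proves (\ref{stream}).

\paragraph{Analyticity of $S_0$.}
Write $\Phi_a=\Phi(r_a,\cdot)$ and $\Delta_a=r_a-r_{a-1}$. For $m_a>0$ the Cole-Hopf step is
\[
\Phi_{a-1}(y)=\Phi_a(y)+\frac1{m_a}\log\int e^{m_a(\Phi_a(y+y')-\Phi_a(y))}\,\frac{e^{-y'^2/2\Delta_a}}{\sqrt{2\pi\Delta_a}}\,dy' ,
\]
and for $m_a=0$ it is a Gaussian convolution. At a point of $\cone$ the function $\Phi_a$ is $1$-Lipschitz, so the integral is bounded away from zero uniformly in $y$. It changes little, again uniformly in $y$, if $\Delta_a$ is moved slightly in the complex plane and $\Phi_a$ is perturbed by a small bounded complex function. The step is therefore holomorphic in these perturbations. Induction from $a=k$ down to $a=1$ shows that $S_0$ is analytic on $\cone$.

\begin{thebibliography}{99}

\bibitem{abllp} E. Agliari, A. Barra, A. Ladiana, A. Lepre, D. Pallara, {\em Guerra interpolation and optimal transport: Kantorovich bounds, Brenier maps and the replicon}, arXiv:2611.18373 (2026).

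\bibitem{at} J. R. L. de Almeida, D. J. Thouless, {\em Stability of the Sherrington-Kirkpatrick solution of a spin glass model}, J. Phys. A \textbf{11}, 983-990 (1978).

\bibitem{ac1} A. Auffinger, W.-K. Chen, {\em On properties of Parisi measures}, Probab. Theory Relat. Fields \textbf{161}, 817-850 (2015).

\bibitem{ac2} A. Auffinger, W.-K. Chen, {\em The Parisi formula has a unique minimizer}, Commun. Math. Phys. \textbf{335}, 1429-1444 (2015).

\bibitem{bdg} A. Barra, A. Di Biasio, F. Guerra, {\em Replica symmetry breaking in mean-field spin glasses through the Hamilton-Jacobi technique}, J. Stat. Mech. P09006 (2010).

\bibitem{hbc} H.-B. Chen, {\em FRSB in the SK spin glass: convergence to full-interval support at zero temperature}, arXiv:2607.18032 (2026).

\bibitem{ci} H.-B. Chen, V. Issa, {\em Uniqueness of Parisi measures for enriched convex vector spin glass}, arXiv:2504.15818 (2025).

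\bibitem{wkc} W.-K. Chen, {\em On the Almeida-Thouless transition line in the Sherrington-Kirkpatrick model with centered Gaussian external field}, Electron. Commun. Probab. \textbf{26} (2021).

\bibitem{sumrules} F. Guerra, {\em Sum rules for the free energy in the mean field spin glass model}, Fields Institute Communications \textbf{30}, 161-170 (2001).

\bibitem{g3} F. Guerra, {\em Broken replica symmetry bounds in the mean field spin glass model}, Commun. Math. Phys. \textbf{233}, 1-12 (2003).

\bibitem{gt} F. Guerra, F. L. Toninelli, {\em The thermodynamic limit in mean field spin glass models}, Commun. Math. Phys. \textbf{230}, 71-79 (2002).

\bibitem{lop1} P. Lopatto, {\em Full replica symmetry breaking in the Sherrington-Kirkpatrick model}, arXiv:2607.11756 (version of October 2026).

\bibitem{lop2} P. Lopatto, {\em Parisi measure of the Sherrington-Kirkpatrick model with external field}, arXiv:2610.00127 (2026).

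\bibitem{m1} J.-C. Mourrat, {\em The Parisi formula is a Hamilton-Jacobi equation in Wasserstein space}, Canad. J. Math. \textbf{74}, 607-629 (2022).

\bibitem{m2} J.-C. Mourrat, {\em Un-inverting the Parisi formula}, arXiv:2308.10715 (2023).

\bibitem{mp} J.-C. Mourrat, D. Panchenko, {\em Extending the Parisi formula along a Hamilton-Jacobi equation}, Electron. J. Probab. \textbf{25}, no. 23 (2020).

\bibitem{parisi} G. Parisi, {\em A sequence of approximated solutions to the S-K model for spin glasses}, J. Phys. A \textbf{13}, L115 (1980).

\bibitem{sk} D. Sherrington, S. Kirkpatrick, {\em Solvable model of a spin-glass}, Phys. Rev. Lett. \textbf{35}, 1792-1796 (1975).

\bibitem{t4} M. Talagrand, {\em The Parisi formula}, Ann. of Math. \textbf{163}, 221-263 (2006).

\bibitem{tbook} M. Talagrand, {\em Mean field models for spin glasses}, Vols. I and II, Springer (2011).

\bibitem{ton} F. L. Toninelli, {\em About the Almeida-Thouless transition line in the Sherrington-Kirkpatrick mean-field spin glass model}, Europhys. Lett. \textbf{60}, 764-767 (2002).

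\end{thebibliography}

\end{document}
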